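# ONE IDENTITY FOR THE BET AND THE REPORT – A SHORT PROOF OF FULL REVELATION FOR RISK-NEUTRAL AGENTS WITH GAUSSIAN SIGNALS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A firm that combines forecasts needs to know how much each one can be trusted. Fang, Stinchcombe and Whinston (2004), henceforth FSW, let the size of a bet carry this information. Their main theorem, Proposition 2.1, concerns risk-neutral agents with Gaussian signals. It says that the agents above a precision threshold are exactly the ones who bet, that their actions reveal both signal and precision, and what they earn. FSW build three market designs on this theorem.

FSW print no proofs, and I have not seen the proofs in their later article (2007). The closest arguments I know come from work on scoring rules. Frongillo and Kash (2021, Theorem 1) elicit a forecast jointly with its expected loss by letting the forecaster choose a weight on the loss. Their weights are positive, so their theorem does not cover the decision to stay out. Luo, Pennock and Wang (2026, Theorems 3.2 and 3.3) do cover that decision, and their argument transfers to FSW's mechanism when their wager is read as the square root of the bet. They optimize the report by properness, then establish concavity in the wager, find its unconstrained optimum, and impose the constraint.

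This note answers three questions.

(1) Can the report, the bet and the entry decision be determined in one step?

(2) Do FSW's comparisons of simultaneous and sequential betting also have short proofs?

(3) Where does their Dutch auction rank in cost?

For the first, I write the agent's shortfall from her best payoff as a sum of two nonnegative terms. This one identity gives the report, the bet, the threshold, the payoff and uniqueness. It needs no derivatives, concavity check, separate boundary analysis or theorem on scoring rules. Its ingredients are standard: Gaussian orthogonality, completing the square, and the decomposition of squared error familiar from Savage (1971). The theorem is elementary, so the saving over the two-stage argument is modest.

The other two questions concern the theorem's applications. I prove FSW's Propositions 2.3 and 2.4, and their Proposition 2.5 with the no-bet option written into its objective. Two of their statements are false in their own model. Contrary to their Proposition 2.2(1), a firm that values accuracy never closes the market. Contrary to their Proposition 2.6, the two-agent auction with uniform error variances costs more than the best queue. In that setting it does cost less than a queue formed without knowledge of the precisions.

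Section 2.1 contains the whole proof of the main theorem. Sections 2.2–2.4 treat the three markets, and Section 3 concludes. Propositions carry the numbers of their counterparts in FSW.

## 2. Model and Analysis

### 2.1. The Model

A firm wants to predict $X\sim N(0,1)$. Each of $N$ risk-neutral agents privately knows her precision $\tau_i$ and a signal $s_i=X+\varepsilon_i$. The variances $1/\tau_i$ are uniform on $(0,1)$ and independent of each other and of $X$. Given the precisions, the errors $\varepsilon_i\sim N(0,1/\tau_i)$ are independent of each other and of $X$.

The firm announces a number $a$. An agent who reports $r$ and bets $B\ge0$ has net payoff
$$\pi=2\sqrt B\,[a-(r-X)^2]-B .$$
Betting zero means staying out. A strategy is **fully revealing** on a set of agents if each of them has $(s_i,\tau_i)$ determined by $(r_i,B_i)$. Write $u_+=\max(u,0)$.

**Proposition 2.1 (Main theorem).** *Under optimal play:*

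(1) *If $a>\frac12$, every agent bets, the strategy is fully revealing, and agent $i$ expects $\big(a-\frac1{1+\tau_i}\big)^2$.*

(2) *If $0<a\le\frac12$, the set of bettors is $E_a=\{i:\tau_i>\frac1a-1\}$, and the strategy is fully revealing on $E_a$. Its members expect $\big(a-\frac1{1+\tau_i}\big)^2$, and the others get $0$.*

(3) *If $a\le0$, nobody bets.*

*Proof.* Fix an agent and her precision $\tau$, and put
$$v=\frac1{1+\tau},\qquad m=v\tau s,\qquad c=(a-v)_+,\qquad b=\sqrt B .$$
The residual $X-m=v(X-\tau\varepsilon)$ has mean $0$, variance $v$, and covariance $0$ with $s=X+\varepsilon$. By joint normality it is independent of $s$. Hence $E[(r-X)^2\mid s]=(r-m)^2+v$. Since $a-v=c-(v-a)_+$,
$$\boxed{\;c^2-E[\pi\mid s]=(b-c)^2+2b\,\big[(r-m)^2+(v-a)_+\big].\;}\tag{1}$$
Both terms on the right are nonnegative. They vanish together exactly when $b=c$ and, if $c>0$, $r=m$. So the agent bets $B=c^2$ and expects $c^2$, and she enters exactly when $v<a$. As $0<v\le\frac12$, this gives the three cases. A bettor's information is recovered from
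$$\tau=\frac1{a-\sqrt B}-1,\qquad s=\frac{1+\tau}{\tau}\,r.\qquad\blacksquare$$

**Remark.** The same proof works for a public belief $N(\mu,1/q)$. Take $v=1/(q+\tau)$ and $m=v(q\mu+\tau s)$, so that the residual is $v[q(X-\mu)-\tau\varepsilon]$. The agent expects
$$\Big(a-\frac1{q+\tau}\Big)_+^2 .\tag{2}$$
A positive bet reveals her information, and conditioning on it changes the belief to $N(m,1/(q+\tau))$. Staying out depends only on precisions and says nothing about $X$.

### 2.2. Simultaneous betting market

The firm loses $p$ times its squared prediction error and pays the agents' net gains. Let $v_i=1/(1+\tau_i)$, which has density $(1-v)^{-2}\ge1$ on $(0,\frac12)$. By the Remark, expected profit is, up to a constant, $\Pi(a)=-pV(a)-C(a)$, where
$$V(a)=E\Big[\Big(1+\sum_{i:\,v_i<a}\tau_i\Big)^{-1}\Big],\qquad C(a)=N\,E\big[(a-v_1)_+^2\big] .$$

**Proposition 2.2.** *For every $p>0$ an optimal $a^*$ exists, and every optimum lies in $(0,\frac12]$. For small $p$, $a^*<\frac12$. For large $p$, $a^*=\frac12$.*

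*Proof.* The function $\Pi$ is continuous, constant for $a\le0$ and strictly decreasing for $a\ge\frac12$, so a maximum exists. One bet lowers the firm's variance by at least $\frac12$, and each bettor expects at most $a^2$. Thus
$$\Pi(a)-\Pi(0)\ge P(v_1<a)\,\big(p/2-Na^2\big),$$
which is positive for small $a>0$. If $p<C(\frac12)$, then $\Pi(\frac12)<\Pi(0)$, so the optimum is interior.

For $0\le a<\frac12$ we have $C(\frac12)-C(a)\le N(\frac12-a)$. The event that $v_1\ge a$ and all $\tau_i\le2$ has probability at least $2^{1-N}(\frac12-a)/3$. On this event, admitting everyone lowers the variance by at least $(2N+1)^{-2}$. So for large $p$, $\Pi(\frac12)>\Pi(a)$ for all such $a$. ∎

In particular, the interval of positive $p$ on which FSW's Proposition 2.2(1) closes the market does not exist.

### 2.3. Sequential betting market

Now each agent acts once, in a given order, and actions are public. The firm may reset $a$ before each round. Let $q$ denote the current public precision.

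**Proposition 2.3.** *If $N\ge2$, $p>0$ and there is no discounting, the firm can earn strictly more in expectation than in the best simultaneous market.*

*Proof.* Let $k=1/a^*-1$, and offer $a=1/(q+k)$ in each round. By (2), the bettors are those with $\tau>k$, as in the simultaneous market, so the final forecast is the same. A bettor now expects
$$\left(\frac{\tau-k}{(q+k)(q+\tau)}\right)^2 .$$
This equals her simultaneous payoff when $q=1$ and is strictly smaller when $q>1$. With positive probability at least two agents bet. ∎

From here on, as in FSW, a queue admits everyone by offering $a=1/(q+1)$. An agent then costs the firm $d(q,\tau)^2$, where
$$d(q,\tau)=\frac1{q+1}-\frac1{q+\tau}=\frac{\tau-1}{(q+1)(q+\tau)}$$
is positive and decreasing in $q$.

**Proposition 2.4.** *For given precisions, a queue has the least expected cost exactly when the precisions are in nondecreasing order.*

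*Proof.* I use the adjacent interchange argument from scheduling (Smith 1956). Suppose two neighbors with precisions $x<y$ are reached at public precision $q$. Their order affects no other agent's cost. Placing $x$ first is strictly cheaper if
$$d(q+x,y)^2-d(q+y,x)^2<d(q,y)^2-d(q,x)^2 .$$
Factor each side as a sum times a difference. The sum is smaller on the left because $d$ decreases in $q$. The differences satisfy
$$0<\frac1{q+x+1}-\frac1{q+y+1}<\frac1{q+x}-\frac1{q+y}.\qquad\blacksquare$$

### 2.4. Sequential betting in a Dutch auction

Two agents have independent precisions with distribution function $F$ and a continuous positive density $f$ on $(1,\infty)$. The firm raises $a$ from $0$ to $\frac12$ until someone bets. The other agent is then treated as second in a queue. Put
$$h(\tau)=d(1,\tau),\qquad \ell(\tau,y)=d(1+y,\tau),\qquad\lambda(\tau)=\ell(\tau,\tau)=\frac1{2+\tau}-\frac1{1+2\tau}.$$
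Direct calculation gives, for $\tau,y>1$,
$$0<\lambda\le\frac h{1+\tau},\qquad \lambda'<h'=\frac1{(1+\tau)^2},\qquad 0<\partial_\tau\ell<h' .\tag{3}$$

FSW formulate the problem with the more precise agent betting first. If type $z$ bets at level $\theta(z)$, a type $\tau$ who imitates $z$ expects
$$U(\tau,z)=F(z)\Big(\theta(z)-\frac1{1+\tau}\Big)_+^2+\int_z^\infty\ell(\tau,y)^2f(y)\,dy .$$
Call $\theta$ an **equilibrium** if, for every $\tau$, we have $\frac1{1+\tau}\le\theta(\tau)\le\frac12$ and $z=\tau$ maximizes $U(\tau,z)$.

FSW's display omits the positive part required by (2). Including it can only lower the payoff of a deviation. So any solution of their version within these bounds is also an equilibrium here.

**Proposition 2.5.** *Exactly one equilibrium in this sense exists, and it is strictly decreasing.*

*Proof.* Write $g(\tau)=\theta(\tau)-\frac1{1+\tau}\in[0,h(\tau)]$ and $W=Fg^2$.

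*Uniqueness.* As in Myerson (1981), compare the incentive constraints of two types $z<\tau$. With $\Delta=h(\tau)-h(z)$, these constraints and the convexity of $u\mapsto u_+^2$ give
$$2F(z)g(z)\Delta+\int_z^\tau\ell(\tau,y)^2f(y)\,dy\;\le\;W(\tau)-W(z)\;\le\;2F(\tau)g(\tau)\Delta+\int_z^\tau\ell(z,y)^2f(y)\,dy .$$
So $W$ is positive and continuous. Dividing by $\tau-z$ and taking limits yields
$$W'=2h'\sqrt{FW}+f\lambda^2,\qquad W(1+)=0.\tag{4}$$
For $w=\sqrt W$ this reads
$$w'=h'\sqrt F+\frac{f\lambda^2}{2w}.\tag{5}$$
The right side decreases in $w$. The squared difference of two solutions therefore starts at zero and cannot increase.

*Existence.* Use the classical iteration between a lower and an upper solution. The operator
$$TW(\tau)=\int_1^\tau\big(2h'\sqrt{FW}+f\lambda^2\big)$$
preserves order. By (3), $T(F\lambda^2)>F\lambda^2$ and $T(Fh^2)\le Fh^2$. By monotone convergence, the iterates starting at $F\lambda^2$ increase to a fixed point. This solves (4) and has $\lambda<g\le h$. Since $\theta'=g'-h'$, equation (4) becomes
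$$2F\theta'=-f\,(g-\lambda^2/g)<0.\tag{6}$$

To check optimality, put $G=\theta(z)-\frac1{1+\tau}$. Where $G>0$, define $\Phi(\tau,z)=G-\ell(\tau,z)^2/G$. Then (6) gives
$$\partial_zU=f(z)\,G\,[\Phi(\tau,z)-\Phi(z,z)] .$$
With $\rho=\ell/G>0$, (3) gives
$$\partial_\tau\Phi=h'(\tau)(1-\rho)^2+2\rho\,\big(h'(\tau)-\partial_\tau\ell\big)>0 .$$
So $\partial_zU$ has the sign of $\tau-z$. Where $G\le0$, we have $z>\tau$ and $\partial_zU=-f\ell^2<0$. Hence $z=\tau$ is the global maximizer. ∎

Let $x<y$ be the two precisions in increasing order. The expected costs of the best queue, the auction, and a queue fixed independently of the precisions are
$$C_{\min}=E[h(x)^2+\ell(y,x)^2],\qquad C_{\rm auc}=E[g(y)^2+\ell(x,y)^2],$$
$$C_{\rm fix}=E[h(\tau_1)^2]+\tfrac12E[\ell(y,x)^2+\ell(x,y)^2].$$
FSW's Proposition 2.6 asserts that $C_{\rm auc}<C_{\min}$. For their own distribution of precisions, the reverse holds.

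**Proposition 2.6.** *With two agents whose error variances are uniform on $(0,1)$, the equilibrium above satisfies $C_{\min}<C_{\rm auc}<C_{\rm fix}$.*

*Proof.* *First inequality.* The variables $u=1/x$ and $\eta=x/y$ are independent, with densities $2u$ and $1$ on $(0,1)$. In these variables,
$$h(x)=\frac{1-u}{2(1+u)},\qquad \ell(y,x)=\frac u{1+2u}\cdot\frac{1-u\eta}{1+\eta+u\eta}\le\frac u{1+2u}\cdot\frac1{1+(1+2u)\eta}.$$
Integration gives $E[h(x)^2]=4\ln2-\frac{11}4$ and
$$E[\ell(y,x)^2]\le\int_0^1\frac{u^3\,du}{(1+2u)^2(1+u)}=\frac16-\ln2+\frac{\ln3}2 .$$
Thus $C_{\min}\le3\ln2+\frac12\ln3-\frac{31}{12}<0.046$.

Next put $t=F(\tau)=1-1/\tau$, so that $h=\frac1{2-t}-\frac12$. Dropping the last term of (5) gives
$$w\ge\int_0^t\frac{\sqrt\xi\,d\xi}{(2-\xi)^2}=\sum_{n\ge0}c_nt^{n+3/2},\qquad c_n=\frac{n+1}{2^{n+1}(2n+3)} .$$
The first five coefficients are $\frac16,\frac1{10},\frac3{56},\frac1{36},\frac5{352}$. Since $y$ has density $2Ff$,
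$$C_{\rm auc}\ge E[g(y)^2]=2\int_0^1w^2\,dt\ge2\sum_{i,j=0}^4\frac{c_ic_j}{i+j+4}>0.047 .$$

*Second inequality.* Let $\overline W=\frac{16}{25}Fh^2$. Using $Fh'=\frac{2\tau}{1+\tau}fh$ and (3),
$$\overline W'-2h'\sqrt{F\overline W}=\frac{16}{25}\cdot\frac{fh^2}{1+\tau}\ge f\lambda^2 .$$
So $T\overline W\le\overline W$. Also $F\lambda^2\le\overline W$, so the iterates defining the equilibrium stay below $\overline W$. Hence $g^2\le\frac{16}{25}h^2$.

Moreover, $\ell(y,x)-\ell(x,y)=\frac1{2+x}-\frac1{2+y}>0$, so
$$\tfrac12E[\ell(y,x)^2-\ell(x,y)^2]\ge\tfrac12E\Big[\Big(\frac1{2+x}-\frac1{2+y}\Big)^2\Big]=\operatorname{Var}\frac1{2+\tau_1}=\frac1{12}-\frac{(\ln3)^2}{16}.$$
Finally, $E[h(\tau_1)^2]=\frac34-\ln2$, and $E[h(y)^2]=2E[h(\tau_1)^2]-E[h(x)^2]=\frac{17}4-6\ln2$. Therefore
$$C_{\rm fix}-C_{\rm auc}\ge\Big(\frac34-\ln2\Big)-\frac{16}{25}\Big(\frac{17}4-6\ln2\Big)+\Big(\frac1{12}-\frac{(\ln3)^2}{16}\Big)>0.056-0.059+0.007>0.\qquad\blacksquare$$

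## 3. Conclusion and Future Research

FSW's main theorem follows in full from identity (1). Normality serves only to find the posterior mean and variance. For any belief with finite variance, the same identity shows that a risk-neutral bettor's report is her mean and that her bet determines her variance.

The auction results are narrower. They concern two agents and symmetric equilibria in which the more precise agent bets first, and the cost ranking is proved for uniform error variances. I have not determined for which other distributions, or for how many agents, the auction is cheaper than a fixed queue.
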